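# On the spectra of spherically quasi-convex quadratic functions on spherically subdual convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse eigenvalue problem for spherically quasi-convex quadratic functions is considered. It is shown that $\lambda_1\le\dots\le\lambda_n$ is the spectrum of such a function on every spherically subdual convex set if and only if $\lambda_2$ is at least the mean of the $\lambda_i$. For $n\ge4$, orthants are the only subdual cones that admit no other spectra. Both facts come from a sharp covering theorem for elliptic cones, which also extends the Suleimanova–Fiedler theorem to all self-dual cones. The spectra are determined exactly for the Lorentz cone, and up to an absolute factor for the positive semidefinite cone.

## 1 Introduction

This paper asks which eigenvalues a spherically quasi-convex quadratic function can have. Given a proper subdual cone $\mathcal K\subseteq\mathbb R^n$ and numbers $\lambda_1\le\dots\le\lambda_n$, we look for a symmetric matrix $A$ with these eigenvalues such that $\langle Ax,x\rangle$ is quasi-convex on the part of the sphere inside $\mathcal K$. On such a set, strict local minimizers of the cone-constrained eigenvalue problem are global. The question is how much this property restricts the spectrum, and how the restriction depends on the cone.

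These functions were studied by Ferreira, Németh and Xiao on the orthant [4] and on subdual cones [5]. Theorems 3 and 4 of [5] construct two families. In the first, only one eigenvalue exceeds $\lambda_2$. In the second, $\lambda_n-\lambda_2\le\delta(\lambda_2-\lambda_1)$, where $\delta$ depends on the cone and is at most $1/(n-2)$ for the orthant. For the orthant itself, more spectra are supplied by combining [4, Theorem 3] with Fiedler's symmetric version [7] of Suleimanova's theorem [12] on nonnegative matrices. The closely related $\mathcal K$-Lorentzian quadratic forms were examined by Blekherman and Dey [1], who proved that recognizing them on the semidefinite cone is NP-hard. To our knowledge, the problem of prescribing the spectrum on a general cone has not been raised.

We prove that a spectrum occurs on *every* proper subdual cone if and only if
$$\lambda_2\ge\frac{\lambda_1+\dots+\lambda_n}{n}.\tag{1}$$
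For $n\ge4$, every such cone other than an orthant also admits spectra violating (1). The underlying geometric fact is that an elliptic cone containing an orthant contains a congruent copy of every spherical set of diameter at most $\pi/2$. For circular cones, this is the case of diameter $\pi/2$ in the spherical Jung theorem [3, 11].

Section 2 fixes the notation and turns the question into a covering problem. Section 3 proves the covering theorem and the main results. Section 4 treats self-dual cones, in particular the Lorentz and semidefinite cones. Open problems are listed in Section 5, and Section 6 concludes.

## 2 Terminology and Basic Results

Throughout, $n\ge3$, and $\mathcal K\subseteq\mathbb R^n$ is a *proper* cone, that is, closed, convex, pointed and with nonempty interior. Its dual is $\mathcal K^*=\{y:\langle x,y\rangle\ge0\ \ \forall x\in\mathcal K\}$. **We always assume that $\mathcal K$ is subdual**, meaning $\mathcal K\subseteq\mathcal K^*$. It is *self-dual* if $\mathcal K=\mathcal K^*$. An *orthant* is a cone generated by an orthonormal basis of $\mathbb R^n$. The *Lorentz cone* is $\mathcal L=\{x:x_1\ge(x_2^2+\dots+x_n^2)^{1/2}\}$.

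Fix $h\in\operatorname{int}\mathcal K$. Then $\langle h,\cdot\rangle$ is positive on $\mathcal K^*\setminus\{0\}$, hence on $\mathcal K\setminus\{0\}$, and
$$D:=\{x\in\mathcal K:\langle h,x\rangle=1\}$$
is a compact convex set generating $\mathcal K$. By Moreau's theorem [10], every $z\in\mathbb R^n$ has a *unique* decomposition
$$z=a-b,\qquad a\in\mathcal K,\quad b\in\mathcal K^*,\quad\langle a,b\rangle=0.\tag{2}$$

For $1\le k\le n-1$, $\theta\in\mathbb R^k_+$ and an orthonormal system $v,u^1,\dots,u^k$, consider the possibly degenerate *elliptic cone*
$$\mathcal E_\theta(v;u^1,\dots,u^k):=\Big\{x:\ \langle v,x\rangle\ge\Big(\sum_{i=1}^k\theta_i\langle u^i,x\rangle^2\Big)^{1/2}\Big\}.$$
By the Cauchy–Schwarz inequality, it contains $\mathcal K$ if and only if
$$v+\sum_{i=1}^k a_i\sqrt{\theta_i}\,u^i\in\mathcal K^*\quad\text{for every unit vector }a\in\mathbb R^k.\tag{3}$$

**Definition 1.** The vector $\theta$ is *admissible* for $\mathcal K$ if $\mathcal K\subseteq\mathcal E_\theta(v;u^1,\dots,u^k)$ for some orthonormal system.

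Admissibility is preserved when entries are decreased, permuted or deleted, and when zeros are appended up to length $n-1$.

### 2.1 Spherically quasi-convex quadratic functions and their spectra

Let $\mathcal C=\mathbb S^{n-1}\cap\operatorname{int}\mathcal K$ and $A=A^\top$. The function $q_A(x)=\langle Ax,x\rangle$ is *spherically quasi-convex* if it is quasi-convex along every minimal geodesic segment in $\mathcal C$. Equivalently, the Rayleigh quotient $\varphi_A(x)=\langle Ax,x\rangle/\|x\|^2$ is quasi-convex on $\operatorname{int}\mathcal K$ [4, Theorem 2].

Scalar matrices give constant functions, and we leave them aside. Thus a *list* is a nonconstant vector $\lambda\in\mathbb R^n$ with $\lambda_1\le\dots\le\lambda_n$.

**Definition 2.** $\Lambda(\mathcal K)$ is the set of lists that are spectra of symmetric matrices $A$ for which $q_A$ is spherically quasi-convex on $\mathcal C$.

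For a list with $\lambda_1<\lambda_2$, define $\theta(\lambda)\in\mathbb R^{n-2}_+$ by
$$\theta_i(\lambda):=\frac{\lambda_{i+2}-\lambda_2}{\lambda_2-\lambda_1}.$$
The following lemma is a variant of [5, Theorem 2]. We include a proof of the form that we need.

**Lemma 1.** *A list $\lambda$ belongs to $\Lambda(\mathcal K)$ if and only if $\lambda_1<\lambda_2$ and $\theta(\lambda)$ is admissible for $\mathcal K$.*

*Proof.* Let $A=\sum_i\lambda_iv^i(v^i)^\top$, where $v^1,\dots,v^n$ is an orthonormal basis.

Suppose that $\varphi_A$ is quasi-convex. Take $x\in\operatorname{int}\mathcal K$ and put $B=A-\varphi_A(x)I$. No vector $d$ satisfies
$$\langle Bx,d\rangle=0,\qquad\langle Bd,d\rangle<0.\tag{4}$$
Otherwise $\langle B(x\pm td),x\pm td\rangle=t^2\langle Bd,d\rangle<0$, so both values $\varphi_A(x\pm td)$ would be below $\varphi_A(x)$ for small $t>0$.

If $\varphi_A(x)>\lambda_2$, then any nonzero $d\in\operatorname{span}\{v^1,v^2\}$ orthogonal to $Bx$ satisfies (4). Hence $\varphi_A\le\lambda_2$ on $\operatorname{int}\mathcal K$. Since $A$ is not scalar, this forces $\lambda_1<\lambda_2$, and the inequality can be written as
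$$\langle v^1,x\rangle^2\ge\sum_{i=1}^{n-2}\theta_i(\lambda)\langle v^{i+2},x\rangle^2 .$$
If $\langle v^1,x\rangle=0$ at some $x\in\operatorname{int}\mathcal K$, then $\varphi_A(x)=\lambda_2$ and $d=v^1$ satisfies (4). So $\langle v^1,\cdot\rangle$ has constant sign on $\operatorname{int}\mathcal K$. After possibly replacing $v^1$ by $-v^1$, we get $\mathcal K\subseteq\mathcal E_{\theta(\lambda)}(v^1;v^3,\dots,v^n)$.

Conversely, choose the basis so that this inclusion holds. Then $\varphi_A\le\lambda_2$ and $\langle v^1,\cdot\rangle\ge0$ on $\operatorname{int}\mathcal K$. The sublevel set $[\varphi_A\le c]$ is empty for $c<\lambda_1$ and equals $\operatorname{int}\mathcal K$ for $c\ge\lambda_2$. For $\lambda_1\le c<\lambda_2$ it is the convex set
$$\Big\{x\in\operatorname{int}\mathcal K:\ \sqrt{c-\lambda_1}\,\langle v^1,x\rangle\ge\Big(\sum_{i\ge2}(\lambda_i-c)\langle v^i,x\rangle^2\Big)^{1/2}\Big\}.\qquad\square$$

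## 3 Spectra on Spherically Subdual Convex Sets

We begin with two lemmas. The first is where subduality is used. Its core is Selberg's inequality (see [2]), which we write as an identity in order to read off the case of equality.

**Lemma 2.** *Let $x^1,\dots,x^m\in\mathcal K\setminus\{0\}$, let $y=\sum_jx^j$, and let $P$ be positive semidefinite with $\operatorname{tr}P=1$. Then*
$$\sum_{j=1}^m\sqrt{\langle Px^j,x^j\rangle}\le\|y\|.$$
*If equality holds, then there are pairwise orthogonal vectors $w^1,\dots,w^p\in\mathcal K\setminus\{0\}$ whose span contains $y$ and the range of $P$.*

*Proof.* Put $g_{jl}=\langle x^j,x^l\rangle\ge0$ and $d_j=\sum_lg_{jl}>0$, so that $\sum_jd_j=\|y\|^2$. For $u\in\mathbb R^n$, let $c_j=\langle u,x^j\rangle/d_j$. Expanding the right-hand side shows that
$$\|u\|^2-\sum_j\frac{\langle u,x^j\rangle^2}{d_j}=\Big\|u-\sum_jc_jx^j\Big\|^2+\frac12\sum_{j,l}g_{jl}(c_j-c_l)^2.\tag{5}$$
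In particular, the left-hand side is nonnegative. Write $P=\sum_iu^i(u^i)^\top$, so that $\sum_i\|u^i\|^2=1$ and the $u^i$ span the range of $P$. Summing (5) over the $u^i$ gives $\sum_j\langle Px^j,x^j\rangle/d_j\le1$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_j\sqrt{\langle Px^j,x^j\rangle}\Big)^2\le\Big(\sum_j\frac{\langle Px^j,x^j\rangle}{d_j}\Big)\Big(\sum_jd_j\Big)\le\|y\|^2 .$$

Now join the indices $j$ and $l$ whenever $g_{jl}>0$. Let $I_1,\dots,I_p$ be the connected components of this graph, and put $w^s=\sum_{j\in I_s}x^j$. These vectors lie in $\mathcal K\setminus\{0\}$, are pairwise orthogonal, and sum to $y$.

In the case of equality, both terms on the right of (5) vanish for every $u=u^i$. Then $u^i=\sum_jc_jx^j$ with $c_j$ constant on each component, so $u^i\in\operatorname{span}\{w^1,\dots,w^p\}$. $\square$

The classical proof of Jung's theorem places the centre of the smallest enclosing ball in the convex hull of its contact points. We obtain the same configuration from a fixed point theorem. This allows the transverse axes of the elliptic cone to depend on its central axis in any continuous way, a freedom that will be needed to identify the extremal cones.

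**Lemma 3.** *Let $y\mapsto P(y)$ be a continuous map from $D$ to the positive semidefinite matrices of trace one. There exists $y\in D$ such that, with $v=y/\|y\|$,*
$$\sqrt{\langle P(y)x,x\rangle}\le\langle v,x\rangle\qquad\forall x\in\mathcal K.\tag{6}$$
*Moreover, either (6) is strict on $D$, or there are pairwise orthogonal vectors in $\mathcal K\setminus\{0\}$ whose span contains $y$ and the range of $P(y)$.*

*Proof.* The function
$$g(y,x)=\sqrt{\langle P(y)x,x\rangle}-\frac{\langle y,x\rangle}{\|y\|}$$
is continuous on $D\times D$. Let $M(y)$ be the set of maximizers of $g(y,\cdot)$ on $D$. The map $M$ has nonempty values and compact graph. By Carathéodory's theorem, $y\mapsto\operatorname{conv}M(y)\subseteq D$ also has compact graph. Kakutani's theorem [8] therefore gives $y\in\operatorname{conv}M(y)$.

Write $y=\sum_jt_j\xi^j$ with $\xi^j\in M(y)$, $t_j>0$ and $\sum_jt_j=1$, and put $x^j=t_j\xi^j$. By Lemma 2,
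$$\max_{x\in D}g(y,x)=\sum_jt_j\,g(y,\xi^j)=\sum_j\sqrt{\langle P(y)x^j,x^j\rangle}-\|y\|\le0 .$$
This proves (6), by homogeneity. If (6) is not strict on $D$, then the maximum is zero and the equality case of Lemma 2 applies. $\square$

**Theorem 1.** *Let $1\le k\le n-1$, and let $\theta\in\mathbb R^k_+$ satisfy $\sum_i\theta_i=1$.*

*(i) The vector $\theta$ is admissible for $\mathcal K$.*

*(ii) If $\mathcal K$ is not an orthant and $\theta$ has at least two positive entries, then every $\theta'\in\mathbb R^k_+$ sufficiently close to $\theta$ is admissible for $\mathcal K$.*

*(iii) If $\mathcal K$ is an orthant, then no vector whose entries sum to more than one is admissible for $\mathcal K$.*

*Proof.* Let the positive entries be $\theta_1,\dots,\theta_r$.

(i) Choose any $r$-dimensional subspace $G\subseteq h^\perp$, with basis $z^1,\dots,z^r$. For $y\in D$, the vectors $y,z^1,\dots,z^r$ are linearly independent, because $\langle h,y\rangle=1$. The Gram–Schmidt process turns them into an orthonormal system $y/\|y\|,u^1(y),\dots,u^r(y)$ depending continuously on $y$. Set
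$$P(y)=\sum_{i=1}^r\theta_i\,u^i(y)u^i(y)^\top .$$
For the point $y$ given by Lemma 3, inequality (6) says that $(\theta_1,\dots,\theta_r)$ is admissible. Hence so is $\theta$. Note also that
$$G\subseteq\mathbb Ry+\operatorname{range}P(y).\tag{7}$$

(ii) We make a particular choice of $G$. A proper cone is generated by its extreme rays. Since $\mathcal K$ is not an orthant, it has extreme generators $a,a'$ that are neither parallel nor orthogonal. They are boundary points, so there are $b,b'\in\mathcal K^*\setminus\{0\}$ with $\langle a,b\rangle=\langle a',b'\rangle=0$. All four vectors have positive inner product with $h$. After multiplying $b$ and $b'$ by positive scalars, we may thus assume that $a-b$ and $a'-b'$ lie in $h^\perp$. As $r\ge2$, we can take $G$ to contain both differences.

Suppose that (6) is not strict on $D$. By Lemma 3 and (7), $G$ lies in the span of pairwise orthogonal vectors $w^1,\dots,w^p\in\mathcal K\setminus\{0\}$. Write
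$$a-b=\sum_st_sw^s=\sum_{t_s>0}t_sw^s-\sum_{t_s<0}|t_s|w^s .$$
The last two sums are orthogonal and belong to $\mathcal K\subseteq\mathcal K^*$. Uniqueness in (2) gives $a=\sum_{t_s>0}t_sw^s$. Since $a$ is extreme, it is a multiple of a single $w^s$. The same argument applies to $a'$. Thus $a$ and $a'$ are parallel or orthogonal, a contradiction.

So (6) is strict on $D$. Extend $v,u^1(y),\dots,u^r(y)$ to an orthonormal system $v,u^1,\dots,u^k$. Since $D$ is compact, the inequality $(\sum_i\theta_i'\langle u^i,x\rangle^2)^{1/2}<\langle v,x\rangle$ holds on $D$ for all $\theta'\in\mathbb R^k_+$ near $\theta$.

(iii) If an orthonormal basis $e^1,\dots,e^n$ lies in $\mathcal E_{\theta'}(v;u^1,\dots,u^k)$, then
$$1=\sum_j\langle v,e^j\rangle^2\ge\sum_j\sum_i\theta_i'\langle u^i,e^j\rangle^2=\sum_i\theta_i'.\qquad\square$$

**Remark 1.** A subset of $\mathbb S^{n-1}$ of diameter at most $\pi/2$ lies in a proper subdual cone: take its closed conic hull and add an orthant of the orthogonal complement of its span. By (i) and (iii), an elliptic cone contains a congruent copy of every such set if and only if it contains an orthant. The choice $k=n-1$, $\theta_i=1/(n-1)$ recovers Jung's radius $\arccos(1/\sqrt n)$.

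We now come to the main result.

**Theorem 2.** *For a list $\lambda$, the following statements are equivalent:*

*(a) $\lambda\in\Lambda(\mathcal K)$ for every proper subdual cone $\mathcal K\subseteq\mathbb R^n$;*

*(b) $\lambda\in\Lambda(\mathbb R^n_+)$;*

*(c) $\lambda_2\ge(\lambda_1+\dots+\lambda_n)/n$.*

*If equality holds in (c), $\lambda_2<\lambda_{n-1}$ and $\mathcal K$ is not an orthant, then $\Lambda(\mathcal K)$ contains all lists sufficiently close to $\lambda$. In particular, for $n\ge4$, we have $\Lambda(\mathcal K)=\Lambda(\mathbb R^n_+)$ if and only if $\mathcal K$ is an orthant.*

*Proof.* Condition (c) reads $\lambda_2-\lambda_1\ge\sum_{i\ge3}(\lambda_i-\lambda_2)$. Since lists are nonconstant, it is equivalent to $\lambda_1<\lambda_2$ together with $\sum_i\theta_i(\lambda)\le1$.

The implication (a)⇒(b) is trivial. By Lemma 1, (b)⇒(c) follows from Theorem 1(iii). Likewise, (c)⇒(a) follows from Theorem 1(i), because entries of admissible vectors may be decreased.

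If equality holds in (c) and $\lambda_2<\lambda_{n-1}$, then $\theta(\lambda)$ has sum one and at least two positive entries. Theorem 1(ii) and the continuity of $\theta(\cdot)$ give the second assertion.

Finally, let $n\ge4$. If $\mathcal K$ is not an orthant, then $\Lambda(\mathcal K)$ contains $(-2+\varepsilon,0,\dots,0,1,1)$ for small $\varepsilon>0$, and this list violates (c). The converse holds because $\Lambda$ is invariant under orthogonal transformations. $\square$

Fiedler [7] proved that numbers $\mu_1\ge0\ge\mu_2,\dots,\mu_n$ with nonnegative sum form the spectrum of a symmetric matrix mapping $\mathbb R^n_+$ into itself. The orthant can be replaced by any self-dual cone.

**Corollary 1.** *Let $\mathcal K$ be self-dual, and let $\mu_1,\dots,\mu_n$ be real numbers with $\mu_1\ge\sum_{i\ge2}|\mu_i|$. There is a symmetric matrix $T$ with these eigenvalues such that $T(\mathcal K)\subseteq\mathcal K$.*

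*Proof.* The case $\mu_1=0$ is trivial, so we may assume $\mu_1=1$. By Theorem 1(i), $\mathcal K\subseteq\mathcal E_\theta(v;u^2,\dots,u^n)$ for $\theta=(|\mu_2|,\dots,|\mu_n|)$ and some orthonormal basis. Put $T=vv^\top+\sum_{i\ge2}\mu_iu^i(u^i)^\top$. For $x,y\in\mathcal K$,
$$\langle Tx,y\rangle\ge\langle v,x\rangle\langle v,y\rangle-\Big(\sum_{i\ge2}|\mu_i|\langle u^i,x\rangle^2\Big)^{1/2}\Big(\sum_{i\ge2}|\mu_i|\langle u^i,y\rangle^2\Big)^{1/2}\ge0 .$$
Hence $Tx\in\mathcal K^*=\mathcal K$. $\square$

Lemma 3 also shows that every quadratic function becomes spherically quasi-convex after a rank-one correction whose size does not depend on the cone.

**Corollary 2.** *Let $A=A^\top$ have smallest eigenvalue $\lambda_1$, and put $t=\operatorname{tr}A-n\lambda_1$. There is a unit vector $v\in\mathcal K$ such that $q_{A-tvv^\top}$ is spherically quasi-convex. If $\mathcal K$ is an orthant and $\lambda_1$ is a multiple eigenvalue, then $t$ cannot be replaced by any $s\in[0,t)$.*

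*Proof.* We may assume $\lambda_1=0$ and $t>0$. Lemma 3 with the constant map $P=A/t$ gives a unit vector $v\in\mathcal K$ with $\langle Ax,x\rangle^{1/2}\le\sqrt t\,\langle v,x\rangle$ on $\mathcal K$. Thus $\varphi_{A-tvv^\top}\le0$. For $c<0$, its sublevel set at height $c$ is
$$\big\{x\in\operatorname{int}\mathcal K:\ \sqrt t\,\langle v,x\rangle\ge\langle(A-cI)x,x\rangle^{1/2}\big\},$$
which is convex.

If $\dim\ker A\ge2$ and $0\le s<t$, then for every unit vector $v$ the matrix $A-svv^\top$ has positive trace and nonpositive second eigenvalue. Its spectrum violates (1), so Theorem 2 gives the last claim. $\square$

## 4 Spectra on the Spherical Lorentz and Semidefinite Convex Sets

By Theorem 2, the orthant has the smallest set of spectra. Among self-dual cones, the Lorentz cone has the largest, and its condition is (1) with the mean replaced by the midrange.

**Theorem 3.**

*(i) $\Lambda(\mathcal L)$ consists of the lists with $\lambda_2\ge(\lambda_1+\lambda_n)/2$.*

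*(ii) $\Lambda(\mathcal K)\subseteq\Lambda(\mathcal L)$ if and only if $\mathcal K$ is self-dual.*

*(iii) A self-dual cone $\mathcal K$ satisfies $\Lambda(\mathcal K)=\Lambda(\mathcal L)$ if and only if its intersection with some hyperplane through the origin is congruent to the Lorentz cone of $\mathbb R^{n-1}$.*

*Proof.* For a list, the inequality in (i) means that $\lambda_1<\lambda_2$ and $\max_i\theta_i(\lambda)\le1$.

Let $\theta$ be admissible for a self-dual cone $\mathcal K$. By (3), both vectors $v\pm\sqrt{\theta_i}\,u^i$ belong to $\mathcal K$, so their inner product $1-\theta_i$ is nonnegative. On the other hand, $(1,\dots,1)$ is admissible for $\mathcal L$. With Lemma 1, this proves (i) and the "if" part of (ii).

If $\mathcal K$ is not self-dual, then $\mathcal K^*\not\subseteq\mathcal K=\mathcal K^{**}$. So there are unit vectors $b,b'\in\mathcal K^*$ with $\langle b,b'\rangle<0$, and $b'\ne-b$ because $\mathcal K^*$ is pointed. Condition (3) holds with $k=1$ and
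$$v=\frac{b+b'}{\|b+b'\|},\qquad u^1=\frac{b-b'}{\|b-b'\|},\qquad\theta_1=\frac{\|b-b'\|^2}{\|b+b'\|^2}>1.$$
Hence $(-1,0,\dots,0,\theta_1)\in\Lambda(\mathcal K)\setminus\Lambda(\mathcal L)$, which completes (ii).

In (iii), equality holds exactly when $(1,\dots,1)\in\mathbb R^{n-2}$ is admissible. By (3), this means that $\mathcal K$ contains a congruent copy $\mathcal L'$ of the Lorentz cone of $\mathbb R^{n-1}$. Since $\mathcal L'$ is self-dual in its span $W$ and $\mathcal K$ is subdual, such an inclusion forces $\mathcal K\cap W=\mathcal L'$. $\square$

**Remark 2.** Both restrictions in the second part of Theorem 2 are needed. For $n=3$ the mean and midrange conditions coincide, so all self-dual cones have the same spectra. For every $n$, the list $(-1,0,\dots,0,1)$ gives equality in (1), but $(-1+\varepsilon,0,\dots,0,1)$ with $0<\varepsilon<1$ occurs on no self-dual cone.

We turn to the self-dual cone $\mathcal S^m_+$ of positive semidefinite matrices. It lies in the space of real symmetric $m\times m$ matrices with the trace inner product, so $n=m(m+1)/2$. We use two classical results.

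* **The Sudakov–Fernique inequality** [13, Theorem 7.2.11]. If centred Gaussian processes satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(Z_s-Z_t)^2$ for all $s,t$, then $\mathbb E\sup X_t\le\mathbb E\sup Z_t$.
* **The Radon–Hurwitz theorem** (see [6, Section 3]). Put $\rho(2^{4a+b}c)=8a+2^b$ for $c$ odd and $0\le b\le3$, and let $k\ge2$. Real symmetric $p\times p$ matrices $J_1,\dots,J_k$ with $J_iJ_l+J_lJ_i=2\delta_{il}I$ exist if and only if $p$ is even and $k\le1+\rho(p/2)$.

**Theorem 4.** *Let $m\ge3$. For a list with $\lambda_1<\lambda_2$, put*
$$\sigma(\lambda)=\max\Big\{\max_i\theta_i(\lambda),\ \frac2{m+2}\sum_i\theta_i(\lambda)\Big\}.$$

*(i) If $\lambda\in\Lambda(\mathcal S^m_+)$, then $\sigma(\lambda)\le1$.*

*(ii) If $\sigma(\lambda)\le1/20$, then $\lambda\in\Lambda(\mathcal S^m_+)$.*

*(iii) Let $2^j\le m<2^{j+1}$ and $1\le k\le n-2$. The list $(-1,0,\dots,0,1,\dots,1)$ with $k$ ones belongs to $\Lambda(\mathcal S^m_+)$ if and only if $k\le1+\rho(2^{j-1})$.*

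*Proof.* Write $\theta=\theta(\lambda)$. The cone is generated by the matrices $xx^\top$. By Lemma 1, $\lambda\in\Lambda(\mathcal S^m_+)$ therefore means that some orthonormal symmetric matrices $V,Y_1,Y_2,\dots$ satisfy
$$\langle Vx,x\rangle\ge\Big(\sum_i\theta_i\langle Y_ix,x\rangle^2\Big)^{1/2}\qquad\forall x\in\mathbb R^m.\tag{8}$$

(i) Theorem 3 gives $\max_i\theta_i\le1$. For a standard Gaussian vector $x$ and a symmetric $Y$, we have $\mathbb E\langle Yx,x\rangle^2=(\operatorname{tr}Y)^2+2\|Y\|^2$. Squaring (8) and taking expectations yields
$$m+2\ge(\operatorname{tr}V)^2+2\ge2\sum_i\theta_i.$$

(ii) We take $V=I/\sqrt m$ and choose the $Y_i$ at random. The argument follows the usual proof of Chevet's inequality [13, Section 8.7] and the standard passage from Gaussian to orthogonal matrices [9].

Identify the traceless symmetric matrices isometrically with $\mathbb R^N$, where $N=(m-1)(m+2)/2\ge5$. Extend $\theta$ by zeros to length $N$, and put $\Delta=\operatorname{diag}(\sqrt{\theta_i})$ and $\bar\theta=\max_i\theta_i$. For unit $x\in\mathbb R^m$, let $z_x=xx^\top-I/m\in\mathbb R^N$. Then
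$$\|z_x\|^2=r^2:=1-\frac1m,\qquad\|z_x-z_{x'}\|^2=2-2\langle x,x'\rangle^2\le2\|x-x'\|^2 .$$
For an $N\times N$ matrix $M$, define the seminorm
$$F(M)=\max_x\|\Delta Mz_x\|=\max_{a,x}\langle a,Mz_x\rangle,$$
where $a$ ranges over the image of the unit ball under $\Delta$. It suffices to find an orthogonal $U$ with $F(U)\le1/\sqrt m$, since its rows are then matrices $Y_i$ satisfying (8).

Let $\Gamma$ be an $N\times N$ matrix with independent standard Gaussian entries. Then
$$\begin{aligned}\mathbb E\big(\langle a,\Gamma z_x\rangle-\langle a',\Gamma z_{x'}\rangle\big)^2&=r^2\|a-a'\|^2+\langle a,a'\rangle\|z_x-z_{x'}\|^2\\&\le r^2\|a-a'\|^2+2\bar\theta\|x-x'\|^2 .\end{aligned}$$
The last expression is the mean squared increment of the process $r\langle g,a\rangle+\sqrt{2\bar\theta}\,\langle g',x\rangle$, where $g\in\mathbb R^N$ and $g'\in\mathbb R^m$ are independent standard Gaussian vectors. The Sudakov–Fernique inequality, the hypothesis and $m^2\le2N$ give
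$$\sqrt m\;\mathbb EF(\Gamma)\le\Big((m-1)\sum_i\theta_i\Big)^{1/2}+(2m^2\bar\theta)^{1/2}\le3\sqrt{N/20}.\tag{9}$$

Write $\Gamma=US$ with $S=(\Gamma^\top\Gamma)^{1/2}$. By orthogonal invariance, the orthogonal matrix $U$ is independent of $S$, and $\mathbb ES=\alpha I$ for some $\alpha>0$. Jensen's inequality, conditionally on $U$, gives $\alpha\,\mathbb EF(U)\le\mathbb EF(\Gamma)$.

To bound $\alpha$, use the moments $\mathbb E\operatorname{tr}S^2=N^2$ and $\mathbb E\operatorname{tr}S^4=N^2(2N+1)$ in Hölder's inequality $(\mathbb E\operatorname{tr}S^2)^3\le(\mathbb E\operatorname{tr}S)^2\,\mathbb E\operatorname{tr}S^4$. This gives $\alpha^2\ge N^2/(2N+1)\ge5N/11$. Together with (9),
$$m\,(\mathbb EF(U))^2\le\frac{9N}{20}\cdot\frac{11}{5N}=\frac{99}{100},$$
so a suitable $U$ exists.

(iii) The case $k=1$ follows from Theorem 2, so let $k\ge2$. By (3), the list occurs if and only if there are orthonormal $V,Y_1,\dots,Y_k$ such that $V+Y(a)$ is positive semidefinite for all unit $a\in\mathbb R^k$, where $Y(a)=\sum_ia_iY_i$.

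Suppose that they exist. The positive semidefinite matrices $V+Y(a)$ and $V-Y(a)$ have inner product zero, so their product is zero. The symmetric and skew parts of this product give
$$Y(a)^2=V^2,\qquad Y(a)V=VY(a).$$
Thus the $Y_i$ preserve the range of $V$, which has some dimension $1\le p\le m$. On this range the operators $J_i=V^{-1}Y_i$ are symmetric and satisfy $(\sum_ia_iJ_i)^2=I$ for all unit $a$. By the Radon–Hurwitz theorem, $p$ is even and $k\le1+\rho(p/2)\le1+\rho(2^{j-1})$.

Conversely, if $k\le1+\rho(2^{j-1})$, take Radon–Hurwitz matrices $J_i$ of size $p=2^j$. Anticommutation gives $\operatorname{tr}J_i=0$ and $\operatorname{tr}(J_iJ_l)=0$ for $i\ne l$. Hence $V=p^{-1/2}(I_p\oplus0)$ and $Y_i=p^{-1/2}(J_i\oplus0)$ are orthonormal. Since $\sum_ia_iJ_i$ has eigenvalues $\pm1$, each $V+Y(a)$ is positive semidefinite. $\square$

**Example 1.** Consider the lists $(-1,0,\dots,0,s,\dots,s)$ with $k$ entries equal to $s$, in dimension $n=m(m+1)/2$ with $m$ large. Theorems 2–4 give the following largest possible values of $k$.

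| | $\mathbb R^n_+$ | $\mathcal S^m_+$ | $\mathcal L$ |
|---|---|---|---|
| $s=1$ | $1$ | $2\log_2m+O(1)$ | $n-2$ |
| $s=1/20$ | $20$ | between $\lfloor(m+2)/2\rfloor$ and $10(m+2)$ | $n-2$ |

The first row shows that the necessary condition in Theorem 4(i) is not sufficient.

## 5 Perspectives and Open Problems

An exact description of $\Lambda(\mathcal S^m_+)$ remains open, and Theorem 4(iii) shows that it must involve the Radon–Hurwitz numbers. We have not tried to optimize the constant $1/20$.

Theorem 1(ii) is qualitative. It would be interesting to bound the gain from below in terms of the distance from $\mathcal K$ to the nearest orthant. Since Lemma 3 rests on a fixed point theorem, one may also ask for an efficient algorithm producing the eigenvectors in Theorem 2.

Finally, Remark 1 says that for diameter $\pi/2$ a single test set decides whether an elliptic cone is a universal cover. We do not know which elliptic cones are universal covers for other diameters.

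## 6 Conclusions

The spectra of spherically quasi-convex quadratic functions that occur on all proper subdual cones are exactly those whose second eigenvalue is at least the mean. The set of spectra also carries information about the cone. For $n\ge4$, the mean bound holds for all spherically quasi-convex quadratic functions precisely when the cone is an orthant. The weaker midrange bound holds for all of them precisely when the cone is self-dual.
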